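# A short proof of linear convergence for group-Lasso penalized pseudo quantile regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ouhourane et al. (2021) fit group penalized quantile regression by smoothing the check function and updating one group of coefficients at a time. Their main theorem states that, with the group-Lasso penalty, this algorithm converges at least linearly. We give a short, self-contained proof that covers both of their losses, every design matrix, all nonnegative penalty weights and every starting point. Earlier arguments estimate the distance to the solution set. We instead compare the objective gap with the change in the loss derivatives and penalty subgradients, and we control that change by a comparison of signs. Neither an error bound theorem nor Hoffman's lemma is needed. The argument also removes an incorrect appeal to strong convexity from the original proof.

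**Keywords** Block coordinate descent · Group Lasso · Linear convergence · Łojasiewicz inequality · Quantile regression

## 1 Introduction

Predictors in high-dimensional studies often come in groups, such as the variants of one gene. The group Lasso (Yuan and Lin 2006) selects whole groups, and quantile regression (Koenker and Bassett 1978) describes their effects beyond the conditional mean. Ouhourane et al. (2021) combined the two in their group penalized pseudo quantile regression (GPQR) algorithm. It replaces the check function by a differentiable approximation (Jennings et al. 1996; Aravkin et al. 2014) and applies the groupwise majorization scheme of Yang and Zou (2015).

Theorem 1 of Ouhourane et al. (2021) asserts that GPQR with the group-Lasso penalty converges at least linearly. Following Luo and Tseng (1993), its proof combines sufficient descent, a cost-to-go estimate, a bound on the proximal residual and a local error bound. The error bound carries the main difficulty. It is quoted from Zhang et al. (2013) on the ground that the loss is strongly convex in the fitted values. Both pseudo-quantile losses have affine tails, however, so this hypothesis fails.

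Several authors have studied error bounds for the group Lasso. Tseng (2010) proved one by a delicate contradiction argument. Zhou and So (2017) gave a more transparent proof through calmness and linear regularity. Both require the loss to be strongly convex on compact sets of fitted values. More recently, Li and Li (2026) derived primal and dual error bounds for group-Lasso least squares from metric subregularity results.

The closest earlier work is Drusvyatskiy and Lewis (2018, Sect. 4), which allows Huber-type losses. Combined with the analysis of the group norm in Zhou and So (2017, Sect. 4.3), it gives the simplest correct route to the theorem that we know of. That route has four steps:

1. Describe the solution set through the dual solution, as an intersection of polyhedra.
2. Prove quadratic growth for linear perturbations of the loss and of the group norm.
3. Join these estimates by the error bound of Hoffman (1952).
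4. Convert quadratic growth of the objective into a Łojasiewicz inequality (Bolte et al. 2017).

A standard descent argument then gives the rate.

In this work, we replace all four steps by one direct proof of the Łojasiewicz inequality. Its only tools are convergent subsequences, the piecewise affine and monotone shape of the loss derivative, and an identity for two vectors of equal length. The solution set is never described, and no distance to it is estimated.

The contribution is this proof, and two of its surrounding ideas are borrowed. The descent argument follows Polyak (1963), Attouch et al. (2013) and, for cyclic blocks, Xu and Yin (2013) and Bolte et al. (2014). Normalizing a sequence of counterexamples is a familiar device, both in Tseng (2010) and in the stability theory of degenerate Karush–Kuhn–Tucker (KKT) systems (Hager and Gowda 1999; Izmailov et al. 2013). No result from these papers is assumed.

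Section 2 sets out the problem, the algorithm and the results, and Sect. 3 discusses the argument. Complete proofs are in the Supplementary material that follows the references.

## 2 Pseudo quantile regression and group-Lasso penalization

Consider responses $y_1,\dots,y_n$ and a design matrix $\boldsymbol X$ with rows $\boldsymbol x_i^\top$. The coefficient vector $\boldsymbol\beta$ is split into non-overlapping groups $\boldsymbol\beta_1,\dots,\boldsymbol\beta_K$, and $\boldsymbol X_k$ holds the columns of group $k$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. The objective is

$$
R_\delta(\boldsymbol\beta)=L(\boldsymbol\beta)+\sum_{k=1}^K\lambda_k\|\boldsymbol\beta_k\|,\qquad 
L(\boldsymbol\beta)=\frac1n\sum_{i=1}^n\Psi_\tau(y_i-\boldsymbol x_i^\top\boldsymbol\beta),\tag{1}
$$

where $\lambda_k=\lambda w_k\ge0$. Any number of groups may be unpenalized, including the intercept. Put $R^*=\inf R_\delta$.

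Fix $\tau\in(0,1)$ and $\delta>0$. The function $\Psi_\tau$ is either of the two losses of Ouhourane et al. (2021). They vanish at $0$ and have the derivatives

$$
\begin{aligned}
(\Psi^{(1)}_{\tau,\delta})'(z)&=|\tau-I(z\le0)|\,\max\{-1,\min(z/\delta,1)\},\\
(\Psi^{(2)}_{\tau,\delta})'(z)&=\max\{\tau-1,\min(z/\delta,\tau)\}.
\end{aligned}
$$

Let $c=\max(\tau,1-\tau)/\delta$ for the first loss and $c=1/\delta$ for the second. With $f_i(z)=\Psi_\tau(y_i-z)/n$, we have $L(\boldsymbol\beta)=\sum_i f_i(\boldsymbol x_i^\top\boldsymbol\beta)$. We use only two properties of the loss, both visible from these formulas.

- **(L1)** $f_i\ge0$, and $f_i(z)\to\infty$ as $|z|\to\infty$.
- **(L2)** $f_i'$ is continuous and has finitely many affine pieces, with slopes in $[0,c/n]$.

In particular, $R_\delta$ is convex and nonnegative. Its subgradients at $\boldsymbol\beta$ are the vectors

$$
\boldsymbol g=\boldsymbol X^\top\boldsymbol a+\boldsymbol s,\qquad a_i=f_i'(\boldsymbol x_i^\top\boldsymbol\beta),\tag{2}
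$$

where each $\boldsymbol s_k$ is a subgradient of $\lambda_k\|\cdot\|$ at $\boldsymbol\beta_k$, that is,

$$
\|\boldsymbol s_k\|\le\lambda_k\quad\text{and}\quad\lambda_k\boldsymbol\beta_k=\|\boldsymbol\beta_k\|\,\boldsymbol s_k.\tag{3}
$$

The following Łojasiewicz inequality is the core of the argument.

**Proposition 1** *For every $M$ there is $C>0$ such that*

$$
R_\delta(\boldsymbol\beta)-R^*\le C\|\boldsymbol g\|^2
$$

*whenever $R_\delta(\boldsymbol\beta)\le M$ and $\boldsymbol g$ is a subgradient of $R_\delta$ at $\boldsymbol\beta$.*

Section 1 of the Supplementary material contains the proof.

### 2.1 The GPQR algorithm and its convergence rate

Let $\ell_k=c\|\boldsymbol X_k\|^2/n$. The algorithm uses one constant $\gamma_k$ for each group. Ouhourane et al. (2021) take $\gamma_k=2\ell_k$ in their main text and $\gamma_k=\ell_k$ in their supplement. We cover both by allowing any fixed $\gamma_k>\ell_k/2$. With the proximal mapping written out, the algorithm reads as follows.

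> **Algorithm 1** GPQR with the group-Lasso penalty
>
> Choose $\tilde{\boldsymbol\beta}=\boldsymbol\beta^0$. In each cycle, for $k=1,\dots,K$ in turn, set
> $$
> \tilde{\boldsymbol\beta}_k\leftarrow\arg\min_{\boldsymbol\beta_k}\Big\{\langle\nabla_kL(\tilde{\boldsymbol\beta}),\boldsymbol\beta_k-\tilde{\boldsymbol\beta}_k\rangle+\frac{\gamma_k}{2}\|\boldsymbol\beta_k-\tilde{\boldsymbol\beta}_k\|^2+\lambda_k\|\boldsymbol\beta_k\|\Big\}.
> $$
> Denote by $\boldsymbol\beta^r$ the vector obtained after $r$ cycles.

Each cycle satisfies two standard estimates.

**Proposition 2** *There are $\alpha,b>0$, independent of $\boldsymbol\beta^0$, such that for every $r\ge0$*

$$
R_\delta(\boldsymbol\beta^r)-R_\delta(\boldsymbol\beta^{r+1})\ge\alpha\|\boldsymbol\beta^{r+1}-\boldsymbol\beta^r\|^2,
$$

*and $R_\delta$ has a subgradient $\boldsymbol g$ at $\boldsymbol\beta^{r+1}$ with $\|\boldsymbol g\|\le b\|\boldsymbol\beta^{r+1}-\boldsymbol\beta^r\|$.*

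We verify them in Sect. 2 of the Supplementary material. The two propositions yield the convergence theorem of Ouhourane et al. (2021).

**Theorem 1** *From any starting point, Algorithm 1 converges at least linearly to a global minimizer $\boldsymbol\beta^*$ of (1). More precisely, let $\Delta_r=R_\delta(\boldsymbol\beta^r)-R^*$. For every $M$ there is $q\in(0,1)$ such that, if $R_\delta(\boldsymbol\beta^0)\le M$, then for all $r\ge0$*

$$
\Delta_{r+1}\le q\,\Delta_r,\qquad
\|\boldsymbol\beta^r-\boldsymbol\beta^*\|\le\frac{\sqrt{\Delta_0/\alpha}}{1-\sqrt q}\;q^{r/2}.\tag{4}
$$

The deduction is in Sect. 3 of the Supplementary material.

The limit $\boldsymbol\beta^*$ may depend on $\boldsymbol\beta^0$. For instance, take an intercept-only model with $\tau=1/2$, $n=2$ and $(y_1,y_2)=(-2\delta,2\delta)$. For either loss, every intercept in $[-\delta,\delta]$ is optimal. Thus even the optimal fitted values need not be unique, which strong convexity would rule out.

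## 3 Discussion

The simplification comes from measuring errors in $(\boldsymbol a,\boldsymbol s)$ rather than in $\boldsymbol\beta$. Stability of a degenerate KKT system is known to split into an estimate for the stationary point and an estimate for the set of multipliers (Liu and Pan 2018). In the dual of (1), the variables are $(\boldsymbol a,\boldsymbol s)$ and the multiplier is $\boldsymbol\beta$. Hoffman's bound serves to control the set of multipliers. Our proof can omit that part because the objective gap is already of second order in the change of $(\boldsymbol a,\boldsymbol s)$.

Quadratic growth, which the earlier route must establish first, now comes out as a consequence. Taking $r=0$ in (4) shows that, on each sublevel set, the squared distance to the solution set is at most a constant times the objective gap.

No rank condition, strict complementarity or boundedness of the solution set is required. Since only (L1) and (L2) are used, the proof applies unchanged to the least squares, expectile and Huber losses. Like the original theorem, it gives no numerical value for $q$.

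---

# Supplementary material

## 1 Proof of Proposition 1

Suppose that no such $C$ exists. Then there is a sequence of pairs $(\boldsymbol\beta,\boldsymbol g)$ satisfying (2) and (3), with $R_\delta(\boldsymbol\beta)\le M$ and

$$
\Delta:=R_\delta(\boldsymbol\beta)-R^*>0,\qquad\|\boldsymbol g\|^2/\Delta\to0.\tag{A-1}
$$

We suppress the sequence index. Since $\Delta\le M$, we have $\boldsymbol g\to\boldsymbol 0$.

*Passing to a limit.* By (L1), the fitted values $\boldsymbol X\boldsymbol\beta$ and the penalized groups of $\boldsymbol\beta$ are bounded. Relations (1)–(3) depend on $\boldsymbol\beta$ only through these quantities. Replace $\boldsymbol\beta$ by the vector of least norm that shares them. This vector is a linear function of them, so it is bounded.

Pass to a subsequence along which $(\boldsymbol\beta,\boldsymbol a,\boldsymbol s)\to(\bar{\boldsymbol\beta},\bar{\boldsymbol a},\bar{\boldsymbol s})$ and the set

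$$
\mathcal A=\{k:\lambda_k>0,\ \boldsymbol\beta_k\ne\boldsymbol0\}
$$

is constant. Relations (2) and (3) hold in the limit, with $\boldsymbol X^\top\bar{\boldsymbol a}+\bar{\boldsymbol s}=\boldsymbol0$. Hence $\bar{\boldsymbol\beta}$ minimizes $R_\delta$, and

$$
\boldsymbol g=\boldsymbol X^\top(\boldsymbol a-\bar{\boldsymbol a})+(\boldsymbol s-\bar{\boldsymbol s}).\tag{A-2}
$$

Put $\boldsymbol d=\boldsymbol\beta-\bar{\boldsymbol\beta}$ and $\varepsilon=\|(\boldsymbol a-\bar{\boldsymbol a},\boldsymbol s-\bar{\boldsymbol s})\|$. Both tend to zero.

If $k\notin\mathcal A$, then either $\boldsymbol d_k=\boldsymbol0$ throughout the sequence, or $\lambda_k=0$ and $\boldsymbol s_k=\bar{\boldsymbol s}_k=\boldsymbol0$ throughout. Such groups contribute nothing to the sums below.

If $k\in\mathcal A$, then (3) gives $\|\boldsymbol s_k\|=\lambda_k$, and so $\|\bar{\boldsymbol s}_k\|=\lambda_k$ in the limit. Because these lengths are equal,

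$$
\langle\boldsymbol s_k-\bar{\boldsymbol s}_k,\boldsymbol s_k\rangle=-\langle\boldsymbol s_k-\bar{\boldsymbol s}_k,\bar{\boldsymbol s}_k\rangle=\tfrac12\|\boldsymbol s_k-\bar{\boldsymbol s}_k\|^2.\tag{A-3}
$$

For these groups, (3) also gives $\boldsymbol d_k=t_k\boldsymbol s_k-\bar t_k\bar{\boldsymbol s}_k$, where $t_k=\|\boldsymbol\beta_k\|/\lambda_k$ and $\bar t_k=\|\bar{\boldsymbol\beta}_k\|/\lambda_k$ are nonnegative and bounded.

*The gap is of second order.* By convexity, (A-2) and (A-3),

$$
\Delta\le\langle\boldsymbol g,\boldsymbol d\rangle=\sum_{i=1}^n(a_i-\bar a_i)\,\boldsymbol x_i^\top\boldsymbol d+\sum_{k\in\mathcal A}\frac{t_k+\bar t_k}{2}\|\boldsymbol s_k-\bar{\boldsymbol s}_k\|^2.
$$

Since $\boldsymbol d\to\boldsymbol0$, (L2) shows that eventually $a_i-\bar a_i=\sigma\,\boldsymbol x_i^\top\boldsymbol d$, where $\sigma$ is one of the two one-sided slopes of $f_i'$ at $\boldsymbol x_i^\top\bar{\boldsymbol\beta}$. The $i$th term of the first sum is then $0$ if $\sigma=0$, and $(a_i-\bar a_i)^2/\sigma$ otherwise. Thus $\Delta=O(\varepsilon^2)$. By (A-1), it follows that $\varepsilon>0$ eventually and that $\boldsymbol g/\varepsilon\to\boldsymbol0$.

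*Comparison of signs.* Along a further subsequence, $(\boldsymbol a-\bar{\boldsymbol a},\boldsymbol s-\bar{\boldsymbol s})/\varepsilon$ converges to a unit vector $(\boldsymbol u,\boldsymbol v)$. Dividing (A-2) by $\varepsilon$ and taking the limit gives $\boldsymbol X^\top\boldsymbol u+\boldsymbol v=\boldsymbol0$. In particular, $\boldsymbol u\ne\boldsymbol0$. Taking the inner product with $\boldsymbol d$, we obtain, for every term of the sequence,

$$
\sum_{i=1}^n u_i\,\boldsymbol x_i^\top\boldsymbol d+\sum_{k\in\mathcal A}\langle\boldsymbol v_k,\boldsymbol d_k\rangle=0.\tag{A-4}
$$

If $u_i\ne0$, then eventually $a_i-\bar a_i=f_i'(\boldsymbol x_i^\top\boldsymbol\beta)-f_i'(\boldsymbol x_i^\top\bar{\boldsymbol\beta})$ is nonzero and has the sign of $u_i$. Since $f_i'$ is a nondecreasing function, the same is true of $\boldsymbol x_i^\top\boldsymbol d$. The first sum in (A-4) is therefore eventually positive.

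For $k\in\mathcal A$, dividing (A-3) by $\varepsilon$ and taking the limit gives $\langle\boldsymbol v_k,\bar{\boldsymbol s}_k\rangle=0$. Hence

$$
\langle\boldsymbol v_k,\boldsymbol d_k\rangle=t_k\langle\boldsymbol v_k,\boldsymbol s_k-\bar{\boldsymbol s}_k\rangle.
$$

This is zero if $\boldsymbol v_k=\boldsymbol0$. Otherwise it is eventually nonnegative, because $\langle\boldsymbol v_k,\boldsymbol s_k-\bar{\boldsymbol s}_k\rangle/\varepsilon\to\|\boldsymbol v_k\|^2>0$.

The left side of (A-4) is thus eventually positive, a contradiction. □

## 2 Proof of Proposition 2

Put $\boldsymbol e=\boldsymbol\beta^{r+1}-\boldsymbol\beta^r$. Let $\boldsymbol B_k$ be the current vector just before group $k$ is updated, with $\boldsymbol B_1=\boldsymbol\beta^r$ and $\boldsymbol B_{K+1}=\boldsymbol\beta^{r+1}$. The optimality condition for that update says that

$$
\boldsymbol s_k:=-\nabla_kL(\boldsymbol B_k)-\gamma_k\boldsymbol e_k
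$$

is a subgradient of $\lambda_k\|\cdot\|$ at $\boldsymbol\beta_k^{r+1}$. Hence $\lambda_k\|\boldsymbol\beta^{r+1}_k\|-\lambda_k\|\boldsymbol\beta^r_k\|\le\langle\boldsymbol s_k,\boldsymbol e_k\rangle$.

Integrating the slope bound in (L2) gives $f_i(z+h)\le f_i(z)+f_i'(z)h+ch^2/(2n)$. Sum this over $i$ and add the inequality for the penalty:

$$
R_\delta(\boldsymbol B_{k+1})-R_\delta(\boldsymbol B_k)\le\langle\nabla_kL(\boldsymbol B_k)+\boldsymbol s_k,\boldsymbol e_k\rangle+\frac{\ell_k}{2}\|\boldsymbol e_k\|^2=-\Big(\gamma_k-\frac{\ell_k}2\Big)\|\boldsymbol e_k\|^2.
$$

Summing over $k$ proves the first claim with $\alpha=\min_k(\gamma_k-\ell_k/2)$.

Next, $\boldsymbol g=\nabla L(\boldsymbol\beta^{r+1})+\boldsymbol s$ is a subgradient of $R_\delta$ at $\boldsymbol\beta^{r+1}$. By (L2), $\nabla L$ is Lipschitz with constant $\ell=c\|\boldsymbol X\|^2/n$. Since $\|\boldsymbol\beta^{r+1}-\boldsymbol B_k\|\le\|\boldsymbol e\|$,

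$$
\|\boldsymbol g_k\|=\|\nabla_kL(\boldsymbol\beta^{r+1})-\nabla_kL(\boldsymbol B_k)-\gamma_k\boldsymbol e_k\|\le(\ell+\gamma_k)\|\boldsymbol e\|.
$$

The second claim follows with $b=\sum_k(\ell+\gamma_k)$. □

## 3 Convergence of Algorithm 1: proof of Theorem 1

By Proposition 2, every iterate satisfies $R_\delta(\boldsymbol\beta^r)\le M$. Propositions 1 and 2 then give

$$
\Delta_{r+1}\le Cb^2\|\boldsymbol\beta^{r+1}-\boldsymbol\beta^r\|^2\le\frac{Cb^2}{\alpha}(\Delta_r-\Delta_{r+1}).
$$

Thus $\Delta_{r+1}\le q\Delta_r$ with $q=Cb^2/(\alpha+Cb^2)<1$. Applying Proposition 2 once more,

$$
\|\boldsymbol\beta^{r+1}-\boldsymbol\beta^r\|\le\sqrt{\Delta_r/\alpha}\le\sqrt{\Delta_0/\alpha}\;q^{r/2}.
$$

The steps are summable, so $\boldsymbol\beta^r$ converges to some $\boldsymbol\beta^*$. Summing the geometric series from $r$ onward gives the second bound in (4). Finally, $\Delta_r\to0$ and $R_\delta$ is continuous, so $R_\delta(\boldsymbol\beta^*)=R^*$. □
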